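# A direct proof of existence for relaxed quasimonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the existence theorem of Castellani and Giuli for coercive, relaxed $\mu$-quasimonotone equilibrium problems in reflexive Banach spaces. The bifunction is assumed to be sign preserving, to have the $\mu$-upper sign property, and to have convex level sets and weakly closed $\mu$-relaxed level sets. The proof is one application of the KKM lemma to the weak closures of the strict upper level sets. It needs neither proper quasimonotonicity, nor local Minty solutions, nor a sequence of truncated problems. The original statement says "closed" where its proof uses "weakly closed". Norm closedness suffices if $\mu=0$ or the space is finite dimensional, and we show that it does not suffice in $\ell^2$ for any $\mu>0$.

**Keywords** Equilibrium problems · Relaxed $\mu$-quasimonotonicity · Upper sign property · KKM lemma

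**Mathematics Subject Classification** 90C47 · 49J35

## 1 Introduction

Optimization problems, variational inequalities and Nash games can all be written as an equilibrium problem [5]:

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in K. \qquad \mathrm{EP}(f,K)$$

When $f$ has little continuity in its first variable, existence is usually obtained from a monotonicity assumption. Following Minty [15], one finds a point $\bar x$ with $f(y,\bar x)\le0$ for all $y$, and then shows that it solves $\mathrm{EP}(f,K)$.

For quasimonotone problems such a point need not exist. Aussel and Hadjisavvas [1] overcame this obstacle for variational inequalities by a dichotomy. If the operator is *properly* quasimonotone, the KKM lemma applies. If it is not, a separate argument produces a *local* Minty solution. Bianchi and Pini [4] carried the method over to bifunctions, and Bai and Hadjisavvas [2] to relaxed $\mu$-quasimonotone operators. Castellani and Giuli combined the two extensions in the main result of [7], Theorem 5. Their proof uses the dichotomy on a sequence of bounded subsets of $K$, and ends with a second case distinction on the norms of the resulting points. The later extension of the case $\mu=0$ by Cotrina and García [8, Proposition 5.3] also rests on the dichotomy.

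Our aim is to prove the theorem of [7] without it. The idea is to work with the sets $\{y: f(y,z)>0\}$, for which quasimonotonicity gives information directly. They do not form a KKM map, since $z$ never belongs to its own set. However, *if the problem has no solution, then $z$ belongs to the closure of its own set*, and this is enough to make the closures a KKM map.

One point in the statement needs care. Theorem 5 of [7] asks that the sets $F_\mu(x)$ defined below be "closed", but its proof invokes [7, Corollary 2], which requires them to be weakly closed. We prove the theorem with weak closedness and all other hypotheses unchanged. The two readings agree when $\mu=0$ or the dimension is finite. In general the norm-closed reading is false (Example 1).

Section 2 collects the definitions and the KKM lemma. Section 3 contains the only auxiliary step. In Sect. 4 we prove the theorem, discuss its assumptions and compare the argument with earlier ones.

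### 1.1 Notation

Throughout, $\mathbb X$ is a real reflexive Banach space, $K\subseteq\mathbb X$ is nonempty, closed and convex, and $\mu\ge0$ is fixed. The bifunction $f:K\times K\to\mathbb R$ satisfies $f(x,x)=0$ for all $x\in K$. We write $S(f,K)$ for the solution set of $\mathrm{EP}(f,K)$ and $(x,y)=\{(1-t)x+ty:0<t<1\}$ for an open segment. We also put $K_R=\{x\in K:\|x\|\le R\}$ and

$$\operatorname{lev}(f,x)=\{y\in K: f(x,y)\le0\},\qquad F_\mu(x)=\{y\in K: f(x,y)\le\mu\|x-y\|^2\}.$$

## 2 Preliminaries: assumptions and the KKM lemma

The following notions are those used in [7]. The second adapts the upper sign continuity of [12], and the third comes from [3].

**Definition 1** The bifunction $f$

- is *relaxed $\mu$-quasimonotone* if, for all $x,y\in K$,
$$f(x,y)>0\ \Rightarrow\ f(y,x)\le\mu\|x-y\|^2; \tag{1}$$
- has the *$\mu$-upper sign property* if for each $x\in K$ there is $r>0$ such that, for all $w\in K$ with $\|w-x\|\le r$,
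$$f(y,x)\le\mu\|y-x\|^2\ \ \forall y\in(x,w)\quad\Rightarrow\quad f(x,w)\ge0; \tag{2}$$
- is *sign preserving* if, for all $x,u,v\in K$,
$$f(x,u)=0\ \text{ and }\ f(x,v)<0\quad\Rightarrow\quad f(x,w)<0\ \ \forall w\in(u,v). \tag{3}$$

The coercivity condition is the following.

(C) For every sequence $\{x_n\}\subseteq K$ with $\|x_n\|\to\infty$ there are an index $n$ and a point $u\in K$ such that $\|u\|<\|x_n\|$ and $f(x_n,u)\le0$.

Like [7], we use Fan's form [11] of the lemma of Knaster, Kuratowski and Mazurkiewicz [14]. We include its standard derivation from Brouwer's theorem.

**Theorem 1** *Let $D\subseteq\mathbb X$ be nonempty, convex and weakly compact, and let $G(z)$, $z\in D$, be weakly closed subsets of $D$. Suppose that $G$ is a KKM map, that is, $\operatorname{conv}\{z_1,\dots,z_n\}\subseteq\bigcup_i G(z_i)$ for all $z_1,\dots,z_n\in D$. Then $\bigcap_{z\in D}G(z)\neq\emptyset$.*

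*Proof* Otherwise, by compactness, finitely many sets $G(z_i)$ have empty intersection. Let $d_i$ be the norm distance to the nonempty closed set $G(z_i)$. The continuous self-map $x\mapsto\sum_i d_i(x)z_i/\sum_i d_i(x)$ of $\operatorname{conv}\{z_1,\dots,z_n\}$ has a fixed point. This point lies in the convex hull of those $z_i$ for which $G(z_i)$ does not contain it, a contradiction. □

## 3 A consequence of the upper sign property

If there is no solution, then the relaxed Minty inequality fails arbitrarily close to every point of a suitable $K_R$.

**Lemma 1** *Let $f$ be sign preserving, have the $\mu$-upper sign property and satisfy* (C). *If $S(f,K)=\emptyset$, there is $R>0$ such that $K_R\ne\emptyset$ and every $x\in K_R$ is a norm limit of points $y\in K_R$ with*

$$f(y,x)>\mu\|y-x\|^2. \tag{4}$$

*Proof* We can choose $R$ with $K_R\neq\emptyset$ so that each $x\in K_R$ admits $u\in K$ with $\|u\|<R$ and $f(x,u)\le0$. Indeed, $u=x$ works when $\|x\|<R$. So if the choice failed for every large integer $R$, the offending points would have norm $R$ and would form a sequence violating (C).

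Fix $x\in K_R$, such a point $u$, and $v\in K$ with $f(x,v)<0$. Then $f(x,w)<0$ for some $w\in K_R$: either $w=u$ works, or by (3) any $w\in(u,v)$ close to $u$ does. Since $f(x,x)=0$, (3) gives $f(x,w')<0$ for all $w'\in(x,w)$. For $w'$ close to $x$, (2) therefore yields a point $y\in(x,w')\subseteq K_R$ satisfying (4). Let $w'\to x$. □

## 4 The existence result

**Theorem 2** ([7, Theorem 5]) *Let $f$ be relaxed $\mu$-quasimonotone and sign preserving, have the $\mu$-upper sign property and satisfy* (C). *Suppose that $\operatorname{lev}(f,x)$ is convex and $F_\mu(x)$ is weakly closed for every $x\in K$. Then $S(f,K)\neq\emptyset$.*

*Proof* Suppose that $S(f,K)=\emptyset$, and take $R$ from Lemma 1. The convex set $K_R$ is weakly compact by reflexivity. For $z\in K_R$ put

$$G(z)=\text{weak closure of }\{y\in K_R: f(y,z)>0\}.$$

Let $z_1,\dots,z_n\in K_R$ and $x\in\operatorname{conv}\{z_1,\dots,z_n\}$. If $f(y,x)>0$, then $f(y,z_i)>0$ for some $i$, because $\operatorname{lev}(f,y)$ is convex. Taking closures gives $G(x)\subseteq\bigcup_iG(z_i)$. Since $x\in G(x)$ by Lemma 1, $G$ is a KKM map. By Theorem 1, some $\bar x$ belongs to every $G(z)$.

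By (1) and the weak closedness of $F_\mu(z)$, we have $G(z)\subseteq F_\mu(z)$. Hence $f(z,\bar x)\le\mu\|z-\bar x\|^2$ for all $z\in K_R$, which contradicts Lemma 1 at $\bar x$. □

**Corollary 1** *If $\mu=0$ or $\mathbb X$ is finite dimensional, Theorem 2 holds with "norm closed" in place of "weakly closed".*

*Proof* The set $F_0(x)=\operatorname{lev}(f,x)$ is convex, so it is weakly closed whenever it is norm closed. In finite dimension the two topologies coincide. □

The next example shows that this replacement is not possible in general.

*Example 1* Let $\mu>0$, let $K$ be a bounded closed convex subset of a Hilbert space, and let $g:K\to K$ be Lipschitz with constant $L>0$. Put $c=\mu/L$ and

$$f(x,y)=c\,\langle x-g(x),\,y-x\rangle .$$

Condition (1) holds because

$$f(x,y)+f(y,x)=c\,\langle g(x)-g(y),x-y\rangle-c\|x-y\|^2\le\mu\|x-y\|^2 .$$

To check (2), take $y=x+t(w-x)$ in its premise and divide by $t$. This gives $-c\langle y-g(y),w-x\rangle\le\mu t\|w-x\|^2$, and letting $t\to0^+$ gives $f(x,w)\geq0$. Since $f(x,\cdot)$ is affine and continuous, (3) holds, $\operatorname{lev}(f,x)$ is convex and $F_\mu(x)$ is norm closed. Condition (C) is vacuous. Finally, $f(x,g(x))=-c\|x-g(x)\|^2$, so $S(f,K)$ is the set of fixed points of $g$.

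Now let $K$ be the closed unit ball of $\ell^2$, and take the following familiar variant of Kakutani's map [13]:

$$g(x)=(1-\|x\|,\,x_1,\,x_2,\dots).$$

It has Lipschitz constant $\sqrt2$, and it maps $K$ into $K$ because $(1-\|x\|)^2+\|x\|^2\le1$. All coordinates of a fixed point would equal $1-\|x\|$. In $\ell^2$ this forces both $x=0$ and $\|x\|=1$. Hence $S(f,K)=\emptyset$.

*Remark 1* In finite dimension, the first part of Example 1 and Theorem 2 give a fixed point for every Lipschitz self-map of a nonempty compact convex set. Brouwer's theorem follows by uniform approximation. Thus any proof of Theorem 2 must use, or reprove, a result of that strength.

*Remark 2* Relaxed $\mu$-quasimonotonicity and weak closedness enter the proof only through the inclusion $G(z)\subseteq F_\mu(z)$. They can therefore be replaced together by one condition:

$$f(z,x)\le\mu\|z-x\|^2\ \text{ whenever $x$ is the weak limit of a bounded net $\{y_\alpha\}\subseteq K$ with } f(y_\alpha,z)>0. \tag{5}$$

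This condition is strictly weaker. On the unit ball of $\ell^2$, let $f(x,y)=x_1(x_1-y_1)$ and $\mu=1$. Then (5) holds, because $f(\cdot,z)$ is weakly continuous and $f(x,z)+f(z,x)=(x_1-z_1)^2$. But $F_1(e_1/2)$ contains $e_1/4+e_n/2$ for all $n\ge2$, and does not contain their weak limit $e_1/4$.

We close with a comparison with earlier work. Lemma 1 is a compressed contrapositive form of known arguments: the passage from local Minty solutions to solutions [1, 4], [7, Theorems 1 and 2], and the passage from a ball to all of $K$ [4], [7, Theorem 5]. A single coercive radius is also used in [9, Proposition 3.2]. The convexity of the level sets plays the same role as in [1] and [7, Theorem 3]. The proof of Theorem 1 by distance functions can be found, for instance, in [10, Proposition 3.1].

Applying the KKM lemma to closures of level sets goes back to Brézis, Nirenberg and Stampacchia [6], whose sets are, in our notation, $\{y:f(y,z)\ge0\}$. Placing those sets inside $F_\mu(z)$ amounts to relaxed $\mu$-*pseudo*monotonicity. The step that we have not found in the literature is to use the strict inequality instead, and to recover $z\in G(z)$ from the absence of solutions. This one map does the work of both branches of the dichotomy in [7], namely Theorem 3 and Corollary 2 there. As a result, no auxiliary solution set or further monotonicity notion is introduced, and no sequence of truncated problems has to be solved.
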